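# Moment Doubling: A Short Proof of the Generalization Bound for Pareto Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the generalization bound of Zhang, Lin, Xue, Chen and Zhang for hypervolume-based Pareto set learning. The original proof combines a vector contraction inequality for the loss with an imported complexity bound for deep networks, which rests on a second, harder contraction inequality. We show that one elementary comparison handles both the loss and the layers. The key observation is that, for a positively homogeneous activation, a power of a supremum is again a supremum of the same form, up to an offset. The only result we quote is McDiarmid's inequality. The bound is recovered in full, and its dependence on the number $n$ of decision variables improves from $n$ to $\sqrt n$.

## 1 Introduction

A multiobjective problem usually has a continuum of optimal tradeoffs. Pareto set learning (PSL) [1, 2] represents them all by one neural network that maps a preference to a solution. Zhang et al. [3] train this network by maximizing a hypervolume objective estimated from $N$ random angles. Their main theorem [3, Theorem 1] bounds the estimation error at the rate $N^{-1/2}$, whatever the hidden widths of the network.

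After the usual symmetrization, their proof has three parts. Firstly, a Lipschitz estimate for the loss is obtained by tracking which objective attains a minimum. Secondly, the loss is removed by a vector contraction argument that uses the sharp Khintchine inequality. Thirdly, the network is controlled by quoting a theorem of Golowich, Rakhlin and Shamir [4]. That theorem in turn needs the Ledoux–Talagrand contraction principle for convex functions of a supremum, and a concentration inequality for the norm of a random sum.

We replace the first part by a logarithm, and derive the other two from a single identity. The contributions are as follows.

1. We show, using tangent lines and homogeneity, that a normalized layer at most doubles each even moment of a Gaussian supremum. The convex form of the contraction principle is no longer needed.
2. We give a complete proof of [3, Theorem 1], including the network estimate and the symmetrization bound that are quoted there without proof.
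3. At no extra cost, we reduce the complexity term of the bound by a factor of more than $\sqrt n$.

## 2 Related works

**Hypervolume and Pareto Set Learning.** The objective in [3] builds on formulas that express a hypervolume as an expectation over directions; see [5]. The closest earlier proof of our theorem is [3, Appendix B.6]. We keep its outline, which is standard [6]: symmetrize, remove the loss, and bound the network.

**Contraction and Layer Peeling.** Lemma 1 below is known. It is the argument of Meir and Zhang [7], as extended to vectors by Maurer [8], who also gives the Gaussian version that we use for the loss. We include its proof. The reduction of a layer to one neuron comes from [9, 4]. Golowich et al. [4] introduced the idea of letting the resulting factors of 2 accumulate inside a convex function, and Proposition 2 ① is a Gaussian counterpart of their peeling lemma. They prove that lemma by citing Ledoux and Talagrand [10, Eq. (4.20)], and they remark without details that their method extends to vector outputs. Later work [11, 12] follows their strategy. Shamir [13] uses compression instead and covers more activations, but with a slower rate in $N$.

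To our knowledge, the tangent-line proof of the peeling step is new. Deducing a comparison for convex functions from a comparison with offsets has a Gaussian precedent in the work of Vitale [14].

## 3 Background

We use the setting of [3]. Vector norms are Euclidean. The objectives $f_1,\dots,f_m$ are $L_f$-Lipschitz functions on $\mathcal X\subset\mathbb R^n$. An angle $\theta\in\Theta=[0,\frac\pi2]^{m-1}$ determines, through polar coordinates, a **preference** $\lambda(\theta)\in\mathbb R^m$, which is a unit vector with nonnegative entries. For a reference point $r$, the **projected distance** is

$$\rho(x,\theta)=\min_{i:\,\lambda_i(\theta)>0}\frac{r_i-f_i(x)}{\lambda_i(\theta)}.$$

The **Pareto neural model** with parameter $\beta=(W_1,\dots,W_L)$ is $x_\beta=h^\beta_L$, where

$$h^\beta_0(\theta)=\theta,\qquad h^\beta_l(\theta)=\sigma_l\big(W_l\,h^\beta_{l-1}(\theta)\big).$$

Each activation $\sigma_l$ is 1-Lipschitz and positively homogeneous. As in [4], the latter means that it acts entrywise and that $\sigma_l(cz)=c\,\sigma_l(z)$ for $c\ge0$.

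Fix $r$, $B_w>0$ and $0<b\le B$. Let $\mathcal B$ be the set of parameters with $\|W_l\|_F\le B_w$ for all $l$. Let $\mathcal A\subset\mathcal B$ be the set of **admissible** parameters, those for which

$$b\le r_i-f_i(x_\beta(\theta))\le B\qquad\text{for all } i \text{ and all } \theta\in\Theta .$$

The hypotheses of [3, Theorem 1] make both the trained parameter $\hat\beta$ and the reference parameter $\beta^*$ admissible, so we assume that $\mathcal A$ is nonempty.

Let $\theta^{(1)},\dots,\theta^{(N)}$ be independent copies of a random angle $\theta$, and let $X_\theta$ be the matrix with these rows. The law of $\theta$ is uniform in [3] and arbitrary here. For $\beta\in\mathcal A$, the hypervolume objective PSL-HV1 and its estimate are

$$\overline{\mathcal H}_r(\beta)=c_m\,\mathbb E_\theta\big[\rho(x_\beta(\theta),\theta)^m\big],\qquad \widehat{\overline{\mathcal H}}_r(\beta)=\frac{c_m}{N}\sum_{k=1}^N\rho\big(x_\beta(\theta^{(k)}),\theta^{(k)}\big)^m,$$

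where $c_m=\pi^{m/2}/(2^m\Gamma(m/2+1))$. By continuity, suprema over $\beta$ can be restricted to countable dense subsets, so they are measurable. Throughout, $\epsilon_1,\dots,\epsilon_N$ are independent uniform signs.

**McDiarmid's inequality [15].** *Let $F$ be a measurable function of $N$ independent variables, and suppose that changing any one variable changes $F$ by at most $c$. Then, for $\delta\in(0,1)$, we have $F\le\mathbb EF+c\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

## 4 Layer Peeling via Tangent Lines

This section bounds the Lipschitz constant of the loss (Section 4.1), proves the comparison lemma (Section 4.2), and applies it to the network (Section 4.3).

### 4.1 The Projected Distance on a Logarithmic Scale

The denominators $\lambda_i(\theta)$ can be arbitrarily small, but a logarithm turns them into additive constants. Define

$$g_\beta(\theta)=\left(\frac{\rho(x_\beta(\theta),\theta)}{B\sqrt m}\right)^m,\qquad K=\frac{mL_f}{b}.$$

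**Proposition 1.** *Let $\beta,\beta'\in\mathcal A$ and $\theta\in\Theta$.* ①: $0<g_\beta(\theta)\le1$. ②: $|g_\beta(\theta)-g_{\beta'}(\theta)|\le K\|x_\beta(\theta)-x_{\beta'}(\theta)\|$.

*Proof.* ①: The numerators in $\rho$ lie in $[b,B]$, and some $\lambda_i(\theta)$ is at least $1/\sqrt m$.

②: On the set of $x$ where all numerators are at least $b$, each function $\ln(r_i-f_i(x))-\ln\lambda_i(\theta)$ with $\lambda_i(\theta)>0$ is $(L_f/b)$-Lipschitz. So is their minimum $\ln\rho(x,\theta)$. Hence ② holds with $\ln g$ in place of $g$. It then holds for $g$, because $\ln g\le0$ and the exponential is 1-Lipschitz on $(-\infty,0]$. □

### 4.2 A Comparison with Offsets

**Lemma 1** (Comparison, after [7, 8]). *Let $I$ be a nonempty set, and let $a,u_k:I\to\mathbb R$ and $v_k:I\to\mathbb R^d$ be bounded, for $1\le k\le N$. Let $\xi_1,\dots,\xi_N$ be independent, symmetric, integrable random vectors in $\mathbb R^d$ such that*

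$$|u_k(s)-u_k(t)|\le\mathbb E\,|\langle\xi_k,v_k(s)-v_k(t)\rangle|\qquad\text{for all }k\text{ and all }s,t\in I.$$

*Then*

$$\mathbb E\sup_{t\in I}\Big[a(t)+\sum_k\epsilon_ku_k(t)\Big]\le\mathbb E\sup_{t\in I}\Big[a(t)+\sum_k\langle\xi_k,v_k(t)\rangle\Big].$$

*Proof.* Since $s$ and $t$ can be interchanged, every bounded $u:I\to\mathbb R$ satisfies

$$\sup(a+u)+\sup(a-u)=\sup_{s,t}\big[a(s)+a(t)+|u(s)-u(t)|\big].\tag{1}$$

For $N=1$, apply (1) first to $u_1$ and then to $\langle\xi_1,v_1\rangle$. The hypothesis and the symmetry of $\xi_1$ give

$$2\,\mathbb E\sup(a+\epsilon_1u_1)\le\mathbb E\sup_{s,t}\big[a(s)+a(t)+|\langle\xi_1,v_1(s)-v_1(t)\rangle|\big]=2\,\mathbb E\sup\big(a+\langle\xi_1,v_1\rangle\big).$$

For general $N$, take the $\xi_k$ independent of the signs. Replace the terms one at a time, conditioning on the other terms and absorbing them into $a$. □

### 4.3 Moments as Offset Suprema

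Fix the sample. For a standard Gaussian vector $\gamma\in\mathbb R^N$, put

$$Z_l=Z_l(\gamma)=\sup_{\beta\in\mathcal B}\Big\|\sum_k\gamma_k\,h_l^\beta(\theta^{(k)})\Big\|.$$

Lemma 1 compares only first moments. It nevertheless controls the higher moments of $Z_l$, because a power is the upper envelope of its tangent lines. For $p\ge2$ and $0\le z\le C$,

$$z^p=\max_{0\le\tau\le C}\big[\,p\tau^{p-1}z-(p-1)\tau^p\,\big].\tag{2}$$

The slope will pass inside the activation, and the intercept will become the offset $a$.

**Proposition 2** (Moment doubling). *Let $p\ge2$ be even.* ①: $\mathbb EZ_l^p\le2B_w^p\,\mathbb EZ_{l-1}^p$ *for* $1\le l\le L$. ②: $\mathbb EZ_0^p\le2(p/e)^{p/2}\|X_\theta\|_F^p$.

*Proof.* ①: Let $T\subset\mathbb R^N$ consist of the vectors $\big(\langle w,h^\beta_{l-1}(\theta^{(k)})\rangle\big)_{k\le N}$ with $\beta\in\mathcal B$ and $\|w\|\le B_w$. This set is bounded and contains $0$, and

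$$\sup_{t\in T}\langle\gamma,t\rangle=B_wZ_{l-1}.$$

Put $Y(\gamma)=\sup_{t\in T}\langle\gamma,\sigma_l(t)\rangle\ge0$, and let $w_j$ be the $j$-th row of $W_l$. By homogeneity, the $j$-th entry of $\sum_k\gamma_kh^\beta_l(\theta^{(k)})$ equals $(\|w_j\|/B_w)\langle\gamma,\sigma_l(t)\rangle$ for some $t\in T$ depending on $j$. Since $\sum_j\|w_j\|^2\le B_w^2$, we get $Z_l\le\max\{Y(\gamma),Y(-\gamma)\}$. Therefore

$$\mathbb EZ_l^p\le2\,\mathbb EY(\gamma)^p.\tag{3}$$

Write $\gamma_k=\epsilon_k|\gamma_k|$ and condition on the magnitudes $|\gamma_k|$. This fixes $C=\|\gamma\|\sup_{t\in T}\|t\|$, which bounds both $Y(\gamma)$ and $B_wZ_{l-1}$. On $I=[0,C]\times T$, define

$$a(\tau,t)=-(p-1)\tau^p,\qquad v_k(\tau,t)=p\tau^{p-1}|\gamma_k|\,t_k.$$

By (2) and homogeneity,

$$Y(\gamma)^p=\sup_I\Big[a+\sum_k\epsilon_k\,\sigma_l(v_k)\Big],\qquad (B_wZ_{l-1})^p=\sup_I\Big[a+\sum_k\epsilon_k\,v_k\Big].\tag{4}$$

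As $\sigma_l$ is 1-Lipschitz, Lemma 1 applies with $d=1$, $u_k=\sigma_l(v_k)$ and $\xi_k$ a uniform sign. Averaging over the magnitudes gives $\mathbb EY(\gamma)^p\le B_w^p\,\mathbb EZ_{l-1}^p$. With (3), this proves ①.

②: By scaling, assume $\|X_\theta\|_F=1$; the case $X_\theta=0$ is trivial. The entries of $\sum_k\gamma_k\theta^{(k)}$ are centered Gaussians whose variances sum to 1. Thus $Z_0^2$ is a convex combination of squares of standard Gaussians. By convexity, $\mathbb EZ_0^p\le\mathbb E|\eta|^p$, where $\eta$ is a standard Gaussian. Finally, the inequality $y\le e^{y-1}$ at $y=|\eta|/\sqrt p$ gives

$$\mathbb E|\eta|^p\le p^{p/2}e^{-p}\,\mathbb E\big[e^{\sqrt p\,\eta}+e^{-\sqrt p\,\eta}\big]=2(p/e)^{p/2}.\qquad\square$$

Now take $p=2L$. Using ① for $l=1,\dots,L-1$ and ② once produces a factor $2^L$, whose $p$-th root is $\sqrt2$. Hence

$$\big(\mathbb EZ_{L-1}^2\big)^{1/2}\le\big(\mathbb EZ_{L-1}^{2L}\big)^{1/(2L)}\le2\sqrt{L/e}\;B_w^{L-1}\|X_\theta\|_F.\tag{5}$$

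### 4.4 Discussion on the Two Proofs

Table 1 compares the ingredients, counting those that enter [3] through citations. The main saving is in the third row. The convex contraction principle of [10] is a separate theorem, proved there by a case analysis on signs and relative sizes. Equation (4) reduces the instance needed here to the lemma that the loss already requires.

Table 1: Ingredients of the two proofs.

| Step | Proof in [3] | This proof |
|---|---|---|
| Lipschitz estimate | Minimizing indices, a lower bound on the active $\lambda_i$, and a difference of powers | A logarithm |
| Removing the loss | Vector contraction with the sharp Khintchine inequality | Lemma 1 |
| Removing a layer | Convex contraction principle [10], through [4] | Lemma 1 again |
| Summing over depth | An optimized exponential moment and concentration of a norm, through [4] | One moment of a scalar Gaussian |

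## 5 Statistical Guarantee for the Hypervolume Estimate

The estimates of Section 4 give the following uniform bound.

**Theorem 1** (Generalization error). *In the setting of Section 3, let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\beta\in\mathcal A$ satisfies*

$$\Big|\overline{\mathcal H}_r(\beta)-\widehat{\overline{\mathcal H}}_r(\beta)\Big|\le c_mB^mm^{\frac m2}\left(\frac{2m}{Nb}L_fB_w^L\|X_\theta\|_F\sqrt{\frac{2\pi nL}{e}}+3\sqrt{\frac{\ln(2/\delta)}{2N}}\right).$$

The two remaining steps of the proof are in Appendix A.

**Remark 1** (Recovering the original statement). Since $2\pi/e<2.32<4\ln2$, we have

$$\sqrt{2\pi nL/e}<\sqrt{2n}\,\sqrt{2L\ln2}<\sqrt2\,n\big(1+\sqrt{2L\ln2}\big).$$

The bound in Theorem 1 is therefore at most

$$c_mB^mm^{\frac m2}\left(\frac{2\sqrt2\,mn}{Nb}L_fB_w^L\|X_\theta\|_F\big(1+\sqrt{2L\ln2}\big)+3\sqrt{\frac{\ln(4/\delta)}{2N}}\right),$$

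which is the bound of [3, Theorem 1]. Being uniform over $\mathcal A$, it holds for $\beta^*$ and $\hat\beta$ simultaneously, however they depend on the sample.

## 6 Conclusion, Limitation, and Future Work

This paper derived the generalization bound for hypervolume-based PSL from identity (1), the tangent lines of a power, and McDiarmid's inequality. Working with moments also gives the second-moment estimate (5), which is the source of the improvement from $n$ to $\sqrt n$.

**Limitation and future works.** Like the original theorem, the result concerns only the sampling error of PSL-HV1, and leaves the optimization and approximation errors untouched. Equation (4) depends on positive homogeneity. We do not claim that the factor $\sqrt L$ is optimal, and it would be interesting to know whether a different offset can reduce it.

## A Proof of Theorem 1

*Proof.* Define the following functions of the sample:

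$$D_\pm=\sup_{\beta\in\mathcal A}\ \pm\sum_k\big(\mathbb E_\theta\, g_\beta(\theta)-g_\beta(\theta^{(k)})\big),\qquad R=\mathbb E_\epsilon\sup_{\beta\in\mathcal A}\sum_k\epsilon_k\,g_\beta(\theta^{(k)}).$$

The largest error over $\mathcal A$ equals $c_mB^mm^{m/2}\max\{D_+,D_-\}/N$. We first bound $D_\pm$ in terms of $R$, and then bound $R$.

**Symmetrization.** Let $(\tilde\theta^{(k)})_k$ be an independent copy of the sample. Swapping $\theta^{(k)}$ with $\tilde\theta^{(k)}$ preserves the joint law. Together with Jensen's inequality, this gives

$$\mathbb ED_\pm\le\mathbb E\sup_{\beta\in\mathcal A}\sum_k\epsilon_k\big(g_\beta(\tilde\theta^{(k)})-g_\beta(\theta^{(k)})\big)\le2\,\mathbb ER.$$

Thus $D_\pm-2R$ has nonpositive mean. By Proposition 1 ①, changing one sample point changes it by at most 3. Apply McDiarmid's inequality at level $\delta/2$ for each sign. With probability at least $1-\delta$,

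$$\max\{D_+,D_-\}\le2R+3\sqrt{N\ln(2/\delta)/2}.\tag{6}$$

**Bounding $R$.** Fix the sample. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^n$, so that $\|y\|=\sqrt{\pi/2}\;\mathbb E|\langle\xi_k,y\rangle|$ for every $y\in\mathbb R^n$. By Proposition 1 ②, and because $\sigma_L$ is 1-Lipschitz, Lemma 1 applies on $I=\mathcal A$ with

$$a=0,\qquad u_k(\beta)=g_\beta(\theta^{(k)}),\qquad v_k(\beta)=K\sqrt{\pi/2}\;W_L\,h^\beta_{L-1}(\theta^{(k)}).$$

Let $w_1,\dots,w_n$ be the rows of $W_L$. For each $j$, the vector $\gamma^{(j)}=(\xi_{1j},\dots,\xi_{Nj})$ is standard Gaussian in $\mathbb R^N$. Lemma 1, then Cauchy–Schwarz, then Jensen's inequality with (5) give

$$\begin{aligned}
R&\le K\sqrt{\frac\pi2}\;\mathbb E\sup_{\beta\in\mathcal A}\sum_{j=1}^n\Big\langle w_j,\sum_k\xi_{kj}\,h^\beta_{L-1}(\theta^{(k)})\Big\rangle\\
&\le K\sqrt{\frac\pi2}\;B_w\,\mathbb E\Big(\sum_{j=1}^nZ_{L-1}(\gamma^{(j)})^2\Big)^{1/2}\\
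&\le K\sqrt{\frac{2\pi nL}{e}}\;B_w^L\,\|X_\theta\|_F.
\end{aligned}$$

Substitute this into (6), recall that $K=mL_f/b$, and multiply by $c_mB^mm^{m/2}/N$. □
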